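# THE COMPLEXITY OF CONTRACTION METHODS WITH TEST VECTORS OF GIVEN REACH FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A contraction method for a monotone variational inequality evaluates the mapping at test vectors and moves the iterate without increasing its distance to the solution set. We say that the method has reach $m$ if, on unconstrained problems, each test vector differs from the current iterate by a combination of known function values whose coefficients have absolute sum at most $m/L$. Here $L$ is the Lipschitz constant. For $1\le m\le N/2$ and unrestricted dimension, we prove that the best worst-case residual of deterministic contraction methods of reach $m$ after $N$ evaluations has exact order $LR/\sqrt{mN}$. The number $R$ bounds the initial distance to the solution set and is not given to the method. The lower bound permits unlimited memory, adaptive directions and step lengths, and an arbitrary final output. It also gives a necessary condition for the acceleration of any linear span method.

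**Key words:** *variational inequality, monotone, contraction method, Fejér monotonicity, acceleration, lower complexity bound*

**Mathematics Subject Classification:** *90C25, 90C33, 90C60*

## 1 Introduction

Let $\Omega\subset\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$. We consider the problem of finding $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega. \tag{1.1}$$

The mapping $F$ is always monotone and $L$-Lipschitz continuous, and the solution set $\Omega^*$ is nonempty. Accuracy is measured by the norm of the residual

$$e(u)=u-P_\Omega[u-F(u)],$$

which equals $F(u)$ when $\Omega=\Re^n$. We write $R$ for an upper bound on $\mathrm{dist}(u^0,\Omega^*)$ and $N$ for the number of evaluations of $F$.

He and Xu [11] gave a general framework for the projection and contraction methods of [10, 19]. An iteration first produces a test vector, and then corrects the iterate so that it approaches every solution. With the usual test vectors, their contraction inequality gives a residual of order $LR/\sqrt N$. The correction leaves much freedom in the direction, the step length and the use of earlier information.

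The optimal order among all deterministic methods is $LR/N$ [23]. It is attained by anchoring [6, 15, 23] (see also [7]), by the dual methods of [22], and by accumulative regularization [12]. These methods do not rest on a contraction at each step. One may therefore ask whether a better correction would make contraction methods equally fast.

The closest lower bounds known to us do not answer this question. Golowich et al. [8, 9] proved the order $1/\sqrt N$ for the last iterate of stationary linear methods with bounded memory. Wu et al. [21] showed that stationarity matters: schedules with unbounded steps accelerate the extragradient method on biaffine problems. They also proved a lower bound for schedules with equal prediction and correction steps. These bounds do not cover the data-dependent step length of [11], corrections with unlimited memory, or a final averaging step. Averaging does give the order $1/N$ for the weak gap function [5, 17].

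We answer the question in terms of the *reach* $m$ of the test vectors (Definition 3.1). The usual test vector $P_\Omega[u-\beta F(u)]$ has reach $\beta L$. For integers $1\le m\le N/2$, the best worst-case residual of deterministic contraction methods of reach $m$ lies between

$$10^{-9}\,\frac{LR}{\sqrt{mN}}\qquad\text{and}\qquad 4\,\frac{LR}{\sqrt{mN}}. \tag{1.2}$$

The worst case is taken over all dimensions. The methods use only values of $F$ and receive no information about the location of the solution. We have not optimized the constants.

Thus, when the reach is bounded, no correction improves the order $1/\sqrt N$. No treatment of the collected data improves it either, because two problems without a common approximate solution give identical answers to all these methods. The lower bound survives if each step may increase the squared distance by any amount that the method can compute. It therefore covers inertial and optimistic methods of reach $m$ as well.

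The paper is arranged as follows. Section 2 collects the tools. Section 3 describes the framework and identifies the corrections that it permits. Section 4 proves the lower bound, whose main ingredient is a comparison principle for polynomials. Section 5 gives a method that attains the bound. Section 6 relates the results to existing methods, and Section 7 applies them to linear span methods and bilinear problems. Section 8 concludes.

Superscripts index vectors, $\|\cdot\|$ is the Euclidean norm, and $\mathrm i$ is the imaginary unit.

## 2 Some Preliminaries

We use the nonexpansiveness of $P_\Omega$ and the inequalities

$$(v-P_\Omega(v))^T(u-P_\Omega(v))\le0,\qquad \|u-P_\Omega(v)\|^2\le\|v-u\|^2-\|v-P_\Omega(v)\|^2, \tag{2.1}$$

which hold for $v\in\Re^n$ and $u\in\Omega$; see [3].

### 2.1 A Class of Strongly Monotone Mappings

Let $\mathcal F_L$ be the set of mappings

$$F=\tfrac L2(I-T),\qquad T:\Re^n\to\Re^n\ \text{ Lipschitz continuous with a constant less than }1.$$

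Each member of $\mathcal F_L$ is strongly monotone and $L$-Lipschitz continuous, and has exactly one zero.

**Lemma 2.1.** *A Lipschitz continuous mapping from a subset of $\Re^n$ to $\Re^n$ extends to all of $\Re^n$ with the same Lipschitz constant.*

*Proof.* This is Kirszbraun's theorem [13]. □

### 2.2 Two Estimates for Entire Functions

We write $\omega=x+\mathrm iy$ for a complex variable. Let $\Gamma$ be the boundary of the truncated sector $\{x\ge8,\ |y|\le x/4\}$. For a function $f$ bounded on the imaginary axis, put

$$J(f)=\frac1\pi\int_{-\infty}^{\infty}\frac{|f(\mathrm it)|}{1+t^2}\,dt .$$

**Lemma 2.2.** *Let $f$ be entire, let $\tau\ge0$, and let $e^{-\tau\omega}f(\omega)$ be bounded for $x\ge0$. Then*

$$|f(1)|\le e^{\tau}J(f)\qquad\text{and}\qquad |f(\omega)|\le2xe^{\tau x}J(f),\quad\forall\omega\in\Gamma. \tag{2.2}$$

*Proof.* The Poisson formula for bounded holomorphic functions in a half-plane gives

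$$e^{-\tau x}|f(\omega)|\le\frac1\pi\int_{-\infty}^\infty\frac{x\,|f(\mathrm it)|}{x^2+(y-t)^2}\,dt,\qquad x>0.$$

Taking $\omega=1$ gives the first assertion. On $\Gamma$ we have $1+t^2\le1+2y^2+2(y-t)^2\le2\big(x^2+(y-t)^2\big)$, which gives the second. □

The next lemma uses Carleman's device of inserting a quenching factor into the Cauchy formula; see [1].

**Lemma 2.3.** *Let $f$ be as in Lemma 2.2. If $|f(1)|\ge1/2$ and $|f(\omega)|\le e^{x^2/3}$ on $\Gamma$, then*

$$J(f)\ge c_0:=e^{-10}/4. \tag{2.3}$$

*Proof.* Let $\chi(\omega)=\omega\sqrt{100-\omega^2}$, with the principal square root. This function is holomorphic outside the real half-lines $|x|\ge10$. It is therefore holomorphic near the closure of

$$D=\{0<x<\max(8,4|y|)\}.$$

Write $\sqrt{100-\omega^2}=a+\mathrm ia'$ with $a>0$. Then $aa'=-xy$ and $a^2\ge100-x^2$. Hence, on the closure of $D$,

$$\operatorname{Re}\chi(\omega)=x\,(a+y^2/a)\ge\max\{2x|y|,\ xa\}. \tag{2.4}$$

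The real part of $\chi$ vanishes on the imaginary axis. On the two rays of $\Gamma$ it is at least $2x|y|=x^2/2$. On the vertical segment of $\Gamma$ it is at least $8\cdot6\ge x^2/2$. Since also $\chi(1)<10$,

$$|f(1)e^{-\chi(1)}|\ge\tfrac12e^{-10},\qquad |fe^{-\chi}|\le e^{-x^2/6}\le e^{-10}\ \text{ on }\Gamma .$$

Integrate $2f(\omega)e^{-\chi(\omega)}/(\omega^2-1)$ around $D\cap\{|y|<Y\}$. The only pole inside is $\omega=1$, with residue $f(1)e^{-\chi(1)}$. On the horizontal sides, (2.4) gives $|fe^{-\chi}|\le Ce^{(\tau-2Y)x}$, with $C$ independent of $Y$. These sides contribute $O(1/Y)$. Moreover,

$$\int_\Gamma\frac{2\,|d\omega|}{|\omega^2-1|}\le\frac8{63}+\frac{\sqrt{17}}2\int_8^\infty\frac{2\,dx}{x^2-1}=\frac8{63}+\frac{\sqrt{17}}2\log\frac97<1 .$$

Letting $Y\to\infty$, we obtain $\frac12e^{-10}\le J(f)+\frac1{2\pi}e^{-10}$, and (2.3) follows. □

## 3 General Framework of the Methods with Given Reach

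In this section $\Omega=\Re^n$. A method for (1.1) belongs to the framework if it does so on unconstrained problems.

We count one step for each evaluation of $F$, and call every evaluation point a test vector. A test vector may equal the iterate, and the iterate may stay fixed for several steps.

**Definition 3.1.** The test vector $\tilde u^k$ has *reach* $m$ with respect to $u^k$ if

$$\tilde u^k=u^k-\sum_{j<k}\beta_{kj}F(\tilde u^j),\qquad L\sum_{j<k}|\beta_{kj}|\le m, \tag{3.1}$$

for some real numbers $\beta_{kj}$.

**The General Framework**

The method is given $u^0$, $L$, $m$ and $N$. For $k=0,\dots,N-1$:

1. it chooses a test vector $\tilde u^k$ of reach $m$ and receives $F(\tilde u^k)$;

2. it chooses $u^{k+1}\in\Re^n$ and $\varepsilon_k\in\Re$ such that

$$\mathrm{dist}^2(u^{k+1},\Omega^*)\le\mathrm{dist}^2(u^k,\Omega^*)+\varepsilon_k. \tag{3.2}$$

Finally it returns a point $\hat u\in\Re^n$. Every choice is an arbitrary function of the given data and the values received so far. Conditions (3.1) and (3.2) must hold for every $F\in\mathcal F_L$.

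Contraction methods are the case $\varepsilon_k=0$. In general the numbers $\varepsilon_k$ need not be small or summable. No formula is prescribed for the correction, but we shall see that it must have the form

$$u^{k+1}=u^k-\sum_{j\le k}\alpha_{kj}F(\tilde u^j),\qquad\alpha_{kj}\ge0. \tag{3.3}$$

We call (3.3) a *forward step*.

**Lemma 3.2.** *For every monotone $F$ with a zero, a forward step satisfies* (3.2) *with*

$$\varepsilon_k=\|u^{k+1}-u^k\|^2-2\sum_{j\le k}\alpha_{kj}(u^k-\tilde u^j)^TF(\tilde u^j).$$

*Proof.* Let $u^*$ be the solution nearest to $u^k$. Expand $\|u^{k+1}-u^*\|^2$ and use $(\tilde u^j-u^*)^TF(\tilde u^j)\ge0$. □

The converse is related to the description in [4] of Fejér monotonicity with respect to the sum of a set and a cone.

**Lemma 3.3.** *Let a method in the framework be applied to $F\in\mathcal F_L$. If $F(\tilde u^j)\ne0$ for all $j\le k$, then its step from $u^k$ to $u^{k+1}$ is a forward step.*

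*Proof.* Otherwise Farkas' lemma gives a vector $h$ such that

$$h^TF(\tilde u^j)\ge0\quad(j\le k),\qquad h^T(u^{k+1}-u^k)>0 .$$

Write $F=\frac L2(I-T)$, let $u^*$ be its zero, and put $\bar u=u^*-th$ with $t>0$. Since $\tilde u^j\ne u^*$,

$$\begin{aligned}\|T(\tilde u^j)-\bar u\|^2-\|\tilde u^j-\bar u\|^2&=\|T(\tilde u^j)-u^*\|^2-\|\tilde u^j-u^*\|^2-\frac{4t}L\,h^TF(\tilde u^j)\\&<0 .\end{aligned}$$

Thus the mapping $\tilde u^j\mapsto T(\tilde u^j)$ $(j\le k)$, $\bar u\mapsto\bar u$, is well defined on a finite set and has a Lipschitz constant less than 1.

By Lemma 2.1, some $\bar F\in\mathcal F_L$ agrees with $F$ at these test vectors and has the unique zero $\bar u$. On $\bar F$ the method produces the same $u^k$, $u^{k+1}$ and $\varepsilon_k$. Condition (3.2) then gives

$$\varepsilon_k\ge\|u^{k+1}-u^*\|^2-\|u^k-u^*\|^2+2t\,h^T(u^{k+1}-u^k),$$

which is false for large $t$. □

A sequence $u^0,\tilde u^0,\dots,u^K,\tilde u^K$ that satisfies (3.1) for $k\le K$ and (3.3) for $k<K$ is called a *forward path of reach $m$ and length $K$*. Its *end point* is $\tilde u^K$. Every vector in a forward path is the end point of a forward path of no greater length, since we may truncate the path and, if necessary, set the last row of coefficients $\beta_{kj}$ to zero.

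## 4 The Lower Bound Based on the General Framework

Throughout this section $1\le m\le N$ are integers, and

$$\ell=\lceil100\sqrt{mN}\,\rceil,\qquad\kappa=1/\ell,\qquad r=e^{-\kappa}. \tag{4.1}$$

In particular, $mN\kappa^2\le10^{-4}$ and $\kappa\le m\kappa\le10^{-2}$.

### 4.1 The Polynomials of a Forward Path

As in the classical theory [16], a run on a linear problem is described by polynomials. Let $K\le N$, and let

$$p_0=1,\qquad q_k(v)=p_k(v)+v\sum_{j<k}\beta_{kj}q_j(v),\qquad p_{k+1}(v)=p_k(v)+v\sum_{j\le k}\alpha_{kj}q_j(v), \tag{4.2}$$

where the $\beta_{kj}$ are real, $\sum_j|\beta_{kj}|\le m$, and $\alpha_{kj}\ge0$. Both $p_k$ and $q_k$ have degree at most $k$.

The following comparison principle shows that the value at one positive point controls the values in a sector. Its constants do not depend on $K$ or on the sizes of the $\alpha_{kj}$.

**Lemma 4.1.** *Let $v_0>0$ and $mv_0\le1/4$. Then*

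$$p_K(v_0)\ge1,\qquad q_K(v_0)\ge\tfrac12p_K(v_0). \tag{4.3}$$

*If $w\in\mathbb C$ satisfies*

$$\operatorname{Re}w\ge4v_0,\qquad|\operatorname{Im}w|\le\tfrac12\operatorname{Re}w,\qquad m|w|\le\tfrac14, \tag{4.4}$$

*then*

$$|q_K(w)|\le2\,p_K(v_0)^{(\operatorname{Re}w+5m|w|^2)/v_0}. \tag{4.5}$$

*Proof.* Put $M_k(v)=\max_{j\le k}|p_j(v)|$. For $m|v|\le1/4$, induction in (4.2) gives

$$|q_k(v)-p_k(v)|\le2m|v|M_k(v),\qquad|q_k(v)|\le2M_k(v). \tag{4.6}$$

Let $X_k=p_k(v_0)$. If $1=X_0\le\dots\le X_k$, then (4.6) gives $q_j(v_0)\ge X_j/2$ for $j\le k$, and hence $X_{k+1}\ge X_k$. This proves (4.3).

Now put

$$\nu=\frac w{v_0},\qquad\delta=5m|w|,\qquad Z_j=\frac{p_j(w)}{X_j},\qquad\tilde Z_j=\frac{q_j(w)}{q_j(v_0)} .$$

We have

$$\tilde Z_j-Z_j=\frac{\big(q_j(w)-p_j(w)\big)-Z_j\big(q_j(v_0)-X_j\big)}{q_j(v_0)},\qquad M_j(w)\le X_j\max_{i\le j}|Z_i| .$$

It follows from (4.6) and $v_0\le|w|/4$ that

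$$|\tilde Z_j-Z_j|\le4m(|w|+v_0)\max_{i\le j}|Z_i|\le\delta\max_{i\le j}|Z_i|. \tag{4.7}$$

Next we join the points $Z_k$ by a curve. Let $t_k=\log X_k$. If $t_{k+1}=t_k$, then all $\alpha_{kj}$ vanish and $Z_{k+1}=Z_k$. Otherwise let

$$\bar Z_k=\frac{\sum_{j\le k}\alpha_{kj}q_j(w)}{\sum_{j\le k}\alpha_{kj}q_j(v_0)},\qquad Z(t)=e^{-t}\big(p_k(w)+(e^t-X_k)\nu\bar Z_k\big),\quad t\in[t_k,t_{k+1}].$$

The number $\bar Z_k$ is a convex combination of $\tilde Z_0,\dots,\tilde Z_k$. By (4.2), $Z$ is continuous on $[0,t_K]$, $Z(t_k)=Z_k$, and

$$Z'(t)=\nu\bar Z_k-Z(t),\qquad t_k<t\le t_{k+1}, \tag{4.8}$$

where the derivative is taken from the left.

Fix $\sigma>\operatorname{Re}\nu+\delta|\nu|-1$. We claim that $|Z(t)|\le e^{\sigma t}$ on $[0,t_K]$. If not, $e^{-\sigma s}|Z(s)|$ has a maximum greater than 1, attained at some $t\in(t_k,t_{k+1}]$. Then

$$|Z(s)|\le e^{-\sigma(t-s)}|Z(t)|,\qquad0\le s\le t. \tag{4.9}$$

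By (4.4), $|\nu|+3\le2\operatorname{Re}\nu$, so that $(1+\delta)|\nu|+1\le2\sigma$. Hence (4.7)–(4.9) yield

$$|Z'(s)|\le2\sigma e^{-\sigma(t-s)}|Z(t)|,\qquad0<s\le t .$$

For $j\le k$, put $\theta_j=Z_j/Z(t)$. Integrating from $t_j$ to $t$ and using (4.9) again, we get

$$|1-\theta_j|\le2\big(1-e^{-\sigma(t-t_j)}\big)\le2(1-|\theta_j|)\le2\operatorname{Re}(1-\theta_j).$$

Consequently,

$$\operatorname{Re}\big(\nu(1-\theta_j)\big)\ge\operatorname{Re}\nu\,\operatorname{Re}(1-\theta_j)-|\operatorname{Im}\nu|\,|1-\theta_j|\ge0 .$$

Together with (4.7) and (4.9), this gives $\operatorname{Re}\big(\nu\tilde Z_j/Z(t)\big)\le\operatorname{Re}\nu+\delta|\nu|$ for all $j\le k$. The same bound holds for their convex combination $\bar Z_k$. By (4.8), the left derivative of $\log|Z|$ at $t$ is at most $\operatorname{Re}\nu+\delta|\nu|-1<\sigma$. But (4.9) shows that it is at least $\sigma$. This contradiction proves the claim.

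Letting $\sigma$ decrease to its lower limit, we obtain $|p_j(w)|\le X_j^{\operatorname{Re}\nu+\delta|\nu|}$ for all $j\le K$. Since $X_j\le X_K$, assertion (4.5) follows from (4.6). □

We now transfer this information from the sector to the imaginary axis.

**Lemma 4.2.** *Let $\phi$ and $\psi$ be entire functions such that $\psi(1)$ is real and*

$$|\psi(\omega)-\kappa\omega|\le2\kappa^2|\omega|^2\quad\text{for }1\le|\omega|\le\ell/2, \tag{4.10a}$$

$$|\phi(1)|\ge1,\qquad|\phi(\omega)|\le2e^x\quad\text{for }x\ge0. \tag{4.10b}$$

*Suppose that $G(\omega):=\phi(\omega)\,q_K(\psi(\omega))$ is a finite sum $\sum_sg_se^{s\kappa\omega}$ over integers $s\le N+\ell$, with real $g_s$. Then*

$$\sum_{s,s'}g_sg_{s'}\,r^{|s-s'|}\ge c_0^2. \tag{4.11}$$

*Proof.* The probability density $1/(\pi(1+t^2))$ has Fourier transform $e^{-|\cdot|}$. By the Cauchy–Schwarz inequality, the left side of (4.11) is therefore at least $J(G)^2$. It suffices to prove $J(G)\ge c_0$, and we may assume $J(G)\le1$.

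Put $\tau=1+N\kappa$, so that $e^{-\tau\omega}G(\omega)$ is bounded for $x\ge0$. Let

$$v_0=\psi(1),\qquad b=\log p_K(v_0),\qquad f(\omega)=e^{-b\omega}G(\omega).$$

By (4.10a), $|v_0-\kappa|\le2\kappa^2$. Thus (4.3) applies, and gives $b\ge0$ and $|f(1)|\ge1/2$. From (2.2) we get $e^b/2\le|G(1)|\le e^\tau$, and hence $b\le\tau+1$.

Since $J(f)=J(G)$, Lemma 2.3 completes the proof once we show that

$$|f(\omega)|\le e^{x^2/3},\qquad\forall\omega\in\Gamma. \tag{4.12}$$

First let $x\ge4\tau$. Then (2.2) and $x\ge8$ give $|f(\omega)|\le2xe^{x^2/4}\le e^{x^2/3}$.

Now let $8\le x<4\tau$. In this case $N\kappa\ge1$, and so

$$b\le3N\kappa,\qquad x\le8N\kappa,\qquad m\kappa x\le10^{-3}.$$

For $w=\psi(\omega)$, condition (4.10a) gives $|w-\kappa\omega|\le3\kappa^2x^2\le0.003\,\kappa x$. Hence $|w|\le1.1\,\kappa x$, the conditions (4.4) hold, and

$$\frac{\operatorname{Re}w+5m|w|^2}{v_0}\le\frac{x+10m\kappa x^2}{1-2\kappa}\le x+11m\kappa x^2 .$$

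By (4.5) and (4.10b),

$$|f(\omega)|\le4\exp\big(x+11bm\kappa x^2\big)\le4\exp\big(x+0.0033x^2\big)\le e^{x^2/3}.$$

This proves (4.12). □

### 4.2 Two Problems that the Methods Cannot Distinguish

Lemma 4.2 gives more than a large residual. For a damped shift, it keeps every forward path far from all points with a small residual. We can therefore alter the mapping near those points in two incompatible ways.

**Theorem 4.3.** *Let $1\le m\le N$, $n=N+2\ell+1$, $u^0\in\Re^n$ and $L,R>0$. There are $F_+,F_-\in\mathcal F_L$, whose zeros lie within distance $R$ of $u^0$, with the following properties.*

(a) *The mappings $F_+$ and $F_-$ agree on every forward path of $F_+$ that starts at $u^0$ and has reach $m$ and length at most $N$.*

(b) *For every $u\in\Re^n$,*

$$\max\{\|F_+(u)\|,\|F_-(u)\|\}\ge10^{-9}\frac{LR}{\sqrt{mN}}. \tag{4.13}$$

*Proof.* The statement is invariant under translation and under scaling of $u$ and $F$. We may therefore take $L=2$ and $R=\sqrt{2\ell}$, and choose $u^0$.

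Let $d=N+2\ell$. Write $u=(z,\xi)\in\Re^d\times\Re$, and number the coordinates of $z$ from $0$ to $d-1$. Let $Sz=(0,z_0,\dots,z_{d-2})$, and put

$$\rho=e^{-\kappa^2},\qquad V=\rho S-I,\qquad W=(I-rS)^{-1}V .$$

We have $r\le\rho\le1$ and $W=-I+(\rho-r)(I-rS)^{-1}S$. Consequently,

$$\|W\|\le2,\qquad\|Vz\|\ge(1-r)\|Wz\|\ge\tfrac\kappa2\|Wz\|. \tag{4.14}$$

With $\Delta=c_0\sqrt\ell/2$, define

$$a(z)=\tfrac\kappa4\max\{0,\ \Delta-\|Wz\|\},\qquad F_\pm(z,\xi)=\big(-Vz,\ \xi\mp a(z)\big).$$

The mapping $I-F_\pm$ sends $(z,\xi)$ to $(\rho Sz,\pm a(z))$. Its squared Lipschitz constant is at most $\rho^2+\kappa^2/4<1$. Thus $F_\pm\in\mathcal F_2$, with zero $(0,\pm\kappa\Delta/4)$. Take

$$u^0=(z^0,0),\qquad z^0=(1,\rho,\dots,\rho^{\ell-1},0,\dots,0).$$

The squared distance from $u^0$ to either zero is at most $\ell+1\le R^2$.

To prove (b), note that the left side of (4.13) is at least $\max\{\|Vz\|,a(z)\}$. If $\|Wz\|\ge\Delta/2$, then $\|Vz\|\ge\kappa\Delta/4$ by (4.14). Otherwise $a(z)\ge\kappa\Delta/8$. Since $\ell\le101\sqrt{mN}$,

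$$\frac{\kappa\Delta}8=\frac{c_0}{32\sqrt2}\,\frac{LR}{\ell}\ge10^{-9}\frac{LR}{\sqrt{mN}} .$$

To prove (a), form the polynomials (4.2) from the coefficients of the path. We first show that

$$\|W\,q_K(V)z^0\|\ge\Delta\qquad\text{whenever }K\le N. \tag{4.15}$$

Let $g=Vq_K(V)z^0$. Its generating polynomial is

$$\sum_sg_s\zeta^s=\big((\rho\zeta)^\ell-1\big)\,q_K(\rho\zeta-1).$$

No coefficient is lost in the shift, since the degree is at most $N+\ell<d$. Substituting $\zeta=e^{\kappa\omega}$ gives the function $G$ of Lemma 4.2, with

$$\phi(\omega)=e^{\omega-\kappa}-1,\qquad\psi(\omega)=e^{\kappa\omega-\kappa^2}-1 .$$

Condition (4.10b) is immediate. Condition (4.10a) follows from $|e^t-1-t|\le\frac34|t|^2$ for $|t|\le1$. Hence (4.11) holds.

Extend $g$ by zeros, and put $h_s=\sum_{j\le s}r^{s-j}g_j$ for all $s\ge0$. Summing geometric series gives

$$\sum_{s\ge0}h_s^2=\frac1{1-r^2}\sum_{j,j'}g_jg_{j'}r^{|j-j'|}\ge\frac{c_0^2\ell}2 .$$

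For $s\ge N+\ell$ we have $h_{s+1}=rh_s$. The indices $s\ge d$ therefore contribute at most the fraction $r^{2\ell}=e^{-2}<1/2$ of this sum. Since $Wq_K(V)z^0=(h_0,\dots,h_{d-1})$, inequality (4.15) follows.

By (4.15), $a(q_k(V)z^0)=0$ for every index $k$ of the path. Induction with (3.1), (3.3) and (4.2) now gives

$$u^k=(p_k(V)z^0,0),\qquad\tilde u^k=(q_k(V)z^0,0),\qquad F_\pm(\tilde u^k)=(-Vq_k(V)z^0,0).$$

Thus $F_+$ and $F_-$ agree at all end points, which proves (a). □

**Theorem 4.4.** *Let $1\le m\le N$, and let $F_\pm$ be the mappings of Theorem 4.3. Every method of reach $m$ in the general framework returns the same point $\hat u$ for $F_+$ and for $F_-$. For at least one of these two mappings,*

$$\|F(\hat u)\|\ge10^{-9}\frac{LR}{\sqrt{mN}} .$$

*For both mappings, all iterates and test vectors satisfy the same lower bound.*

*Proof.* Apply the method to $F_+$. Suppose that its first $k$ corrections are forward steps, where $k<N$. By Theorem 4.3, $F_+(\tilde u^j)=F_-(\tilde u^j)\ne0$ for $j\le k$. Lemma 3.3 shows that the next correction is also a forward step.

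Hence the whole run, completed by $\tilde u^N=u^N$, is a forward path, and $F_+=F_-$ along it. The method therefore has the same run and the same output on $F_-$. All assertions follow from (4.13). □

The two mappings do not depend on the method. The result therefore extends to randomized methods that belong to the framework for every outcome of their random choices. For one of the two mappings, the output of such a method satisfies the lower bound with probability at least $1/2$.

## 5 An Optimal Method Based on the General Framework

Let $\Omega$ again be any nonempty closed convex set. We combine two known ingredients. The test vector comes from $m$ steps of the fast extragradient method of Lee and Kim [15], in the constrained form of [6]. The correction is that of He and Xu [11]. The short proofs are included for completeness.

Given $u$, set $w^0=u$ and $g^0=0$. For $i=0,\dots,m-1$, compute

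$$a^i=\frac{u+iw^i}{i+1},\qquad w^{i+1/2}=a^i-\frac{i}{(i+1)L}\,g^i, \tag{5.1a}$$

$$w^{i+1}=P_\Omega\big[a^i-\tfrac1LF(w^{i+1/2})\big], \tag{5.1b}$$

$$g^{i+1}=L(a^i-w^{i+1})+F(w^{i+1})-F(w^{i+1/2}). \tag{5.1c}$$

Then put

$$\tilde u=w^m,\qquad d_1=g^m,\qquad d_2=F(\tilde u),\qquad\varphi=(u-\tilde u)^Td_1 .$$

By (2.1), for $1\le i\le m$,

$$(u'-w^i)^T\big(F(w^i)-g^i\big)\ge0,\qquad\forall u'\in\Omega. \tag{5.2}$$

In particular, $\tilde u=P_\Omega[\tilde u-(d_2-d_1)]$, and hence $\|e(\tilde u)\|\le\|d_1\|$. If $d_1=0$, then $\tilde u$ is a solution and we stop. Otherwise, for fixed $t\in[0,1]$ and $\gamma\in(0,2)$, the new iterate is

$$u^+=P_\Omega[u-\alpha d],\qquad d=(1-t)d_1+td_2,\qquad\alpha=\gamma\varphi/\|d_1\|^2. \tag{5.3}$$

**Lemma 5.1.** *The vectors above satisfy $\varphi\ge\frac m{2L}\|d_1\|^2$.*

*Proof.* Put $B_i=ig^i$ and $H=(i+1)L(a^i-w^{i+1})$. By (5.1a), (5.1c) and the Lipschitz condition, $\|B_{i+1}-H\|\le\|H-B_i\|$. Equivalently,

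$$\|B_{i+1}\|^2-\|B_i\|^2\le2H^T(B_{i+1}-B_i).$$

The definition of $a^i$ gives

$$i(w^{i+1}-w^i)=u-w^{i+1}-H/L,\qquad(i+1)(w^{i+1}-w^i)=u-w^i-H/L .$$

By (5.2) and monotonicity, or trivially when $i=0$,

$$\begin{aligned}0&\le i(i+1)(g^{i+1}-g^i)^T(w^{i+1}-w^i)\\&=B_{i+1}^T(u-w^{i+1})-B_i^T(u-w^i)-H^T(B_{i+1}-B_i)/L .\end{aligned}$$

Thus $B_i^T(u-w^i)-\|B_i\|^2/(2L)$ is nondecreasing in $i$. It vanishes at $i=0$, and its nonnegativity at $i=m$ is the assertion. □

**Theorem 5.2.** *Let $1\le m\le N/2$. The method* (5.1), (5.3) *is a contraction method of reach $m$. Perform $\lfloor N/(2m)\rfloor$ iterations, and let $\hat u$ be the vector $\tilde u$ with the smallest $\|d_1\|$. Then at most $N$ evaluations are used, and*

$$\|e(\hat u)\|\le\frac{4L\,\mathrm{dist}(u^0,\Omega^*)}{\sqrt{\gamma(2-\gamma)\,mN}}. \tag{5.4}$$

*Proof.* An iteration uses $2m$ evaluations. When $\Omega=\Re^n$, we have $g^i=F(w^i)$ for $i\ge1$. Induction in (5.1) shows that $w^{i+1/2}$ and $w^{i+1}$ have reach $i+1\le m$ with respect to $u$.

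Let $u^*\in\Omega^*$. From (5.2) and monotonicity,

$$(u^+-\tilde u)^Td\ge(u^+-\tilde u)^Td_1,\qquad(\tilde u-u^*)^Td\ge(\tilde u-u^*)^Td_2\ge0 .$$

Hence $(u^+-u^*)^Td\ge\varphi-(u-u^+)^Td_1$. By (2.1) and Lemma 5.1,

$$\begin{aligned}\|u-u^*\|^2-\|u^+-u^*\|^2&\ge\|u-u^+\|^2+2\alpha(u^+-u^*)^Td\\&\ge2\alpha\varphi-\alpha^2\|d_1\|^2\\&\ge\gamma(2-\gamma)\frac{m^2}{4L^2}\|d_1\|^2 .\end{aligned}$$

This proves the contraction property. Summing over the iterations, and using $\lfloor N/(2m)\rfloor\ge N/(4m)$ and $\|e(\tilde u)\|\le\|d_1\|$, gives (5.4). □

Theorems 4.4 and 5.2, with $\gamma=1$, prove (1.2). At $m=\lfloor N/2\rfloor$ the order is $LR/N$, which no deterministic method can improve [23].

## 6 Relations to Some Existing Methods

To apply Theorem 4.4, it is enough to examine a method when $\Omega=\Re^n$.

### 6.1 Projection and Contraction Methods

For the nonlinear example in [11, Section 6.2],

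$$\tilde u=u-\beta F(u),\qquad d_1=d_2=\beta F(\tilde u).$$

The reach is $\beta L$, and every nonnegative step length gives a forward step. The same is true of the extragradient method [14] and of Tseng's method [20].

If $\beta L\in(0,1)$ is fixed, inequality (4.18) of [11] gives a best residual of order $LR/\sqrt N$. Theorem 4.4 shows that this order is optimal among all contraction methods of bounded reach. These include methods that backtrack from a trial step of order $1/L$, and methods that project onto the intersection of all the half-spaces found at such test vectors.

### 6.2 Optimistic and Inertial Methods

Popov's method [18] has the form

$$\tilde u^k=u^k-\beta_kF(\tilde u^{k-1}),\qquad u^{k+1}=u^k-\alpha_kF(\tilde u^k).$$

By Lemma 3.2, it belongs to the framework whenever $L|\beta_k|\le m$ and $\alpha_k\ge0$.

Inertial methods in the style of [2] have the form

$$w^k=u^k+\theta_k(u^k-u^{k-1}),\qquad u^{k+1}=w^k-\alpha_kF\big(w^k-\beta_kF(w^k)\big),$$

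with $u^{-1}=u^0$. If $\theta_k,\alpha_k\ge0$, induction shows that $u^k-u^{k+1}$ is a nonnegative combination of observed values. So is

$$w^k-w^{k+1}=(w^k-u^{k+1})+\theta_{k+1}(u^k-u^{k+1}).$$

We may therefore regard the $w^k$ as the iterates. If $L|\beta_k|\le m$, Theorem 4.4 holds for every adaptive choice of nonnegative $\theta_k$ and $\alpha_k$, however large.

### 6.3 Proximal Methods

For $F\in\mathcal F_1$, the mapping $I-F=(I+T)/2$ is firmly nonexpansive, and is thus the resolvent of a maximal monotone operator [3]. An evaluation of $F$ is then a proximal step. Consequently, the order $R/\sqrt{mN}$ is also exact for the proximal residual of methods in the framework that call a resolvent with a fixed parameter.

## 7 Applications for Linear Span Methods

The notion of reach also applies to methods that are not designed to contract. Consider a deterministic method that evaluates $F$ at

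$$x^k=u^0-\sum_{j<k}h_{kj}F(x^j),\qquad k=0,\dots,N-1, \tag{7.1}$$

and returns an arbitrary function $\hat u$ of the observed data. The real coefficients $h_{kj}$ may depend on these data.

Call an array $\bar h$ *increasing* if $0\le\bar h_{j+1,j}\le\bar h_{j+2,j}\le\cdots$ for every $j$. Such an array never withdraws weight that it has given to a function value. Define

$$\mathrm{reach}(h)=\min_{\bar h\text{ increasing}}\ \max_k\ L\sum_{j<k}|h_{kj}-\bar h_{kj}| . \tag{7.2}$$

**Theorem 7.1.** *Let $1\le m\le N$, and let $F_\pm$ be the mappings of Theorem 4.3. If the coefficients that the method* (7.1) *uses on $F_+$ satisfy $\mathrm{reach}(h)\le m$, then $\|F(\hat u)\|\ge10^{-9}LR/\sqrt{mN}$ for $F=F_+$ or for $F=F_-$.*

*Proof.* Let $\bar h$ attain the minimum in (7.2). The vectors

$$u^k=u^0-\sum_{j<k}\bar h_{kj}F_+(x^j),\qquad\tilde u^k=x^k$$

form a forward path of reach $m$. By Theorem 4.3(a), the method has the same run on $F_-$. Now apply (4.13) to $\hat u$. □

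Suppose that a linear span method guarantees a residual $O(LR/N^\theta)$ in all dimensions, where $1/2<\theta\le1$. By Theorem 7.1, on some problem its coefficients have reach at least of order $N^{2\theta-1}$. In particular, every linear span method of optimal order has reach at least of order $N$.

If only the points of the path are considered, a single bilinear saddle point problem suffices.

**Theorem 7.2.** *Let $1\le m\le N$, let $\ell$ be given by* (4.1)*, and let $n=2N+\ell+2$, $u^0\in\Re^n$ and $L,R>0$. There is an $L$-Lipschitz continuous mapping $F(u)=M(u-u^*)$, with $\|u^0-u^*\|=R$ and*

$$M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},$$

*such that $\|F(u)\|\ge10^{-9}LR/\sqrt{mN}$ at every point of every forward path that starts at $u^0$ and has reach $m$ and length at most $N$.*

*Proof.* By translation and scaling, take $L=1$, $R=\sqrt\ell$ and $u^*=0$. Number the coordinates from $-N-1$ to $N+\ell$. Let $u^0$ have entries 1 at $0,\dots,\ell-1$ and entries 0 elsewhere.

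With $S$ the shift on these coordinates, put $V=(S-S^T)/2$ and $M=-V$. This matrix is skew-symmetric, has norm at most 1, and couples only coordinates of opposite parity. It has the stated block form after a permutation.

The end point of a forward path of length $K\le N$ is $q_K(V)u^0$. Let $g=Vq_K(V)u^0$. No coefficient is lost in these $K+1$ or fewer applications of $V$, so

$$\sum_sg_se^{s\kappa\omega}=\tfrac12(1+e^{-\kappa\omega})(e^\omega-1)\,q_K(\sinh\kappa\omega).$$

The functions $\phi(\omega)=\frac12(1+e^{-\kappa\omega})(e^\omega-1)$ and $\psi(\omega)=\sinh\kappa\omega$ satisfy (4.10). The symmetric matrix $(r^{|s-s'|})$ has row sums at most $(1+r)/(1-r)\le4\ell$. Lemma 4.2 therefore gives $c_0^2\le4\ell\|g\|^2$, that is,

$$\|F(\tilde u^K)\|=\|g\|\ge\frac{c_0}2\,\frac{LR}\ell\ge10^{-9}\frac{LR}{\sqrt{mN}} .\qquad\square$$

Theorem 7.2 shows that the unbounded steps in [21] are necessary. For $0\le\delta<1/2$, an extragradient method with nonnegative correction steps can attain the order $N^{-1+\delta}$ on bilinear problems only if its largest prediction step is at least of order $N^{1-2\delta}/L$. This holds even when the steps are chosen adaptively.

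## 8 Conclusion

For $1\le m\le N/2$, the best worst-case residual of contraction methods of reach $m$ has exact order $LR/\sqrt{mN}$. Directions, step lengths, memory and the final output cannot improve this order. The correction of He and Xu attains it for every such reach, once it is supplied with a suitable test vector.

The lower bound uses a dimension proportional to $N$, and concerns methods that learn about $F$ only through its values. It does not cover corrections justified by a known bound on the solution, or methods for linear problems that use the transposed matrix. For self-adaptive prediction steps, it applies with $m$ determined by the largest step permitted.

## References

[1] L. Aizenberg, *Carleman's Formulas in Complex Analysis*, Kluwer, Dordrecht, 1993.

[2] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001) 3–11.

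[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[4] H.H. Bauschke, M.N. Dao and W.M. Moursi, On Fejér monotone sequences and nonexpansive mappings, arXiv:1507.05585, 2015.

[5] X. Cai, G. Gu and B.S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.* 57 (2014) 339–363.

[6] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, in *International Conference on Machine Learning*, 2024.

[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in *Conference on Learning Theory*, 2020.

[8] N. Golowich, S. Pattathil and C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games, in *Advances in Neural Information Processing Systems*, 2020.

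[9] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, in *Conference on Learning Theory*, 2020.

[10] B.S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.* 35 (1997) 69–76.

[11] B.S. He and M.-H. Xu, A general framework of contraction methods for monotone variational inequalities, *Pac. J. Optim.* 4 (2008) 195–212.

[12] Y. Ji, G. Lan and J. Zhu, Computation of strong solutions to stochastic variational inequalities, arXiv:2609.04188, 2026.

[13] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934) 77–108.

[14] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody* 12 (1976) 747–756.

[15] S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, in *Advances in Neural Information Processing Systems*, 2021.

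[16] A. Nemirovski, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[17] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004) 229–251.

[18] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes* 28 (1980) 845–848.

[19] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.* 34 (1996) 1814–1830.

[20] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[21] Y. Wu, W. Zheng, Y. Cai and H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764, 2026.

[22] T. Yoon, J. Kim, J.J. Suh and E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, arXiv:2404.13228, 2024.

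[23] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in *International Conference on Machine Learning*, 2021.
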